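# ORACLE COMPLEXITY OF GENERALIZED MULTIPLICATIVE PROBLEMS AND OPTIMIZATION OVER THE EFFICIENT SET WITH A FIXED NUMBER OF CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of evaluations needed to globally maximize, within $\varepsilon$, a Lipschitz nondecreasing function of $p\ge2$ concave criteria over a known compact convex subset of the unit ball of $\mathbb R^n$. The criteria and their first $s-1$ derivatives are Lipschitz, and an evaluation returns the derivatives up to order $\max\{1,s-1\}$. For fixed $p$ and $s$, small $\varepsilon$, and every $n$ above a constant, the answer is
$$\Theta\big(\varepsilon^{-(p-1)/2}\min\{n,\ \varepsilon^{-2/(3s-2)}\}\big).$$
The upper bound is attained by a deterministic outcome space algorithm. The lower bound holds for all randomized algorithms, already for generalized multiplicative problems. As an application, we obtain the same bounds for maximizing a concave function over the efficient set, when weakly $\varepsilon$-efficient points are accepted. Only evaluations are counted, not arithmetic operations.

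*2020 Mathematics Subject Classification.* Primary: 90C26, 90C60; Secondary: 90C29.

*Key words and phrases.* Global optimization, generalized multiplicative problem, optimization over the efficient set, outcome space, oracle complexity.

## 1. Introduction

We consider the problem
$$\max\ \Phi(x)=\varphi(f(x))\quad\text{s.t. } x\in X,\tag{GP}$$
where $f=(f_1,\dots,f_p)$ consists of $p\ge2$ concave criteria, $X\subset\mathbb R^n$ is nonempty, compact and convex, and $\varphi$ is nondecreasing in each argument. The case $p=2$ was studied by Thang and Kim [18]. They observed that it contains the generalized concave multiplicative problem
$$\max\ g_0(x)+\prod_{i=1}^k g_i(x)\quad\text{s.t. } x\in X,\tag{GCMP}$$
in which all $g_i$ are concave and the factors are positive. One takes $f_1=g_0$, $f_2=(\prod_{i\geq1} g_i)^{1/k}$ and $\varphi(z)=z_1+z_2^k$. A sum of $g_0$ and $p-1$ such products leads in the same way to $p$ criteria.

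Outcome space algorithms, including that of [18], search in $\mathbb R^p$ and solve a convex subproblem in $\mathbb R^n$ at each step. Their work is the number of subproblems multiplied by the cost of a subproblem. It is not clear that this product is necessary. All the subproblems involve the same $p$ functions, so a different method might share most of the work among them. Smoothness might also help: under nondegeneracy assumptions, the efficient set can be traced by numerical integration of high order [5]. We determine how much can be saved in the worst case.

Let $B$ be the Euclidean unit ball of $\mathbb R^n$. For an integer $s\ge1$, let $\mathcal F_s$ be the class of concave functions $h:B\to[-1,1]$ such that $h,Dh,\dots,D^{s-1}h$ are 1-Lipschitz in the operator norm. An algorithm knows $X\subseteq B$ and $\varphi$, which is 1-Lipschitz on $[-1,1]^p$ for the maximum norm. It learns about the criteria through an *oracle*. A call at a point of $B$ returns their values and their derivatives up to order $s-1$. For $s=1$ it returns values and supergradients of norm at most 1. Thus $s=1$ and $s=2$ are the usual nonsmooth and smooth first-order models.

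Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $p$ and $s$. Put
$$K(n,\varepsilon)=\varepsilon^{-(p-1)/2}\,\min\{n,\ \varepsilon^{-2/(3s-2)}\}.$$

**Theorem 1.** *Fix $p\ge2$ and $s\ge1$, and consider Problem (GP) with criteria in $\mathcal F_s$.*

*i) For all $n$ and $0<\varepsilon<1$, a deterministic algorithm finds $x\in X$ with $\Phi(x)\ge\max_X\Phi-\varepsilon$ using at most $CK(n,\varepsilon)$ calls.*

*ii) For $n\ge C$ and $\varepsilon\le c$, there are $X$ and $\varphi$ for which every randomized algorithm that succeeds with probability at least $1/2$ on each instance needs $cK(n,\varepsilon)$ calls in the worst case. If $s\le2$, or if $n\ge C\varepsilon^{-1/2}$, one can take $X=B$.*

*In (ii), $\Phi$ is a $C^\infty$ concave function plus $p-1$ squares of known positive affine functions. The bound holds even if each call reveals the germs of the criteria at the query point.*

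For example, in high dimension the complexity is $\Theta(\varepsilon^{-(p+3)/2})$ for Lipschitz criteria and $\Theta(\varepsilon^{-p/2})$ for criteria with Lipschitz gradients. Without any bound on the derivatives we obtain the following.

**Corollary 1.** *Fix $k\ge2$. Consider Problem (GCMP) on known compact convex sets $X\subset\mathbb R^n$, with $|g_0|\le1$ and $0<g_i\le1$ on $X$ for $i\ge1$. For $n$ above a constant and small $\varepsilon$, its deterministic and randomized first-order oracle complexities are both $\Theta(n/\sqrt\varepsilon)$, with constants depending only on $k$.*

As an application we treat the problem
$$\sup\ g(x)\quad\text{s.t. } x\in X_E,\tag{$P_{X_E}$}$$
where $X_E$ is the efficient set for maximizing $f$ over $X$ (see [16, 19]). The objective $g$ is concave, and it need not be a function of $f(x)$. Let $e=(1,\dots,1)$. A point $x\in X$ is *weakly $\varepsilon$-efficient* if there are no $x'\in X$ and $\sigma>\varepsilon$ with $f(x')\ge f(x)+\sigma e$. It is an *$\varepsilon$-solution* of $(P_{X_E})$ if, in addition, $g(x)\ge\sup_{X_E}g-\varepsilon$.

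**Theorem 2.** *Let $f_1,\dots,f_p,g\in\mathcal F_s$ be given by the oracle. The upper bound $CK(n,\varepsilon)$ and the lower bound $cK(n,\varepsilon)$ hold for finding an $\varepsilon$-solution of $(P_{X_E})$, under the same conditions on $n$, $\varepsilon$ and $X$ as in Theorem 1. The lower bound holds with a known linear $g$.*

The two factors in $K$ have been studied separately. The exponent $(p-1)/2$ comes from polyhedral approximation [7, 9], and it appears in convergence rates of sandwich and outer approximation algorithms [2, 17]. A single convex program needs order $n\log(1/\varepsilon)$ calls for nonsmooth functions in low dimension [15], and order $\varepsilon^{-2/(3s-2)}$ calls in high dimension [3, 8, 13, 15]. For randomized lower bounds, see [6] in the nonsmooth case and, up to logarithms, [10] for all $s$. We are not aware of an earlier lower bound for the product of the two factors.

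Theorem 1 shows that, in the worst case, sharing work removes the logarithm from $n\log(1/\varepsilon)$ and saves nothing more. It also shows that no order of smoothness reduces the factor $\varepsilon^{-(p-1)/2}$.

The closest precedent for our lower bound is due to Basu, Jiang, Kerger and Molinaro [4], who place separate convex instances on the fibres of a mixed-integer program. Here there are no integer variables, and the instances must be joined into one smooth concave criterion. Each instance is a smoothed maximum of signed coordinates, a device used in [1, 6, 12, 15].

Section 2 reduces both problems to projections in the outcome space. Section 3 gives two procedures for computing these projections, and Section 4 states the algorithm. Section 5 proves the lower bound. Section 6 treats Problem $(P_{X_E})$.

## 2. Reformulation in the outcome space

The set $Z=f(X)-\mathbb R^p_+$ is closed and convex. Let $\pi$ be the Euclidean projection onto $Z$. Both $\pi$ and $a\mapsto a-\pi(a)$ are nonexpansive. As in [18], projecting a point $a$ amounts to minimizing over $X$ the convex function
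$$G_a(x)=\tfrac12|(a-f(x))_+|^2=\min\{\tfrac12|a-z|^2: z\le f(x)\}.$$
Its minimum is $G_a^*=\frac12|a-\pi(a)|^2$.

We take $a$ in the $(p-1)$-dimensional simplex
$$\Pi=\{a\in\mathbb R^p: a\ge-e,\ \langle e,a\rangle=2p\}.$$
Let $\Lambda=\{\lambda\ge0:\langle e,\lambda\rangle=1\}$. If $\lambda\in\Lambda$ and $f(x)$ maximizes $\langle\lambda,\cdot\rangle$ over $Z$, then $\tau=2p-\langle e,f(x)\rangle\ge p$, and
$$a=f(x)+\tau\lambda\in\Pi,\qquad \pi(a)=f(x).\tag{1}$$

By walking through a grid we obtain a *tour* $a^1,\dots,a^N\in\Pi$ with $N=O(\varepsilon^{-(p-1)/2})$. Consecutive points of the tour are at distance at most $\sqrt\varepsilon$, and every point of $\Pi$ is within $\sqrt\varepsilon$ of some $a^j$. The next proposition is the argument of [7, 9] with inexact projections.

**Proposition 1.** *Let $x^j\in X$ satisfy $G_{a^j}(x^j)\le G^*_{a^j}+\varepsilon$ for $j=1,\dots,N$. Then for each $x\in X$ there is $z\in\operatorname{conv}\{f(x^1),\dots,f(x^N)\}$ with $f(x)\le z+2\varepsilon e$.*

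*Proof.* Fix $\lambda\in\Lambda$, and let $z^\lambda\in f(X)$ maximize $\langle\lambda,\cdot\rangle$. Take $a=z^\lambda+\tau\lambda$ as in (1), and $a^j$ within $\sqrt\varepsilon$ of $a$. Put $z'=\pi(a^j)$ and $\tilde z=\min\{f(x^j),a^j\}$, coordinatewise. The hypothesis reads
$$\tfrac12|z'-\tilde z|^2+\langle a^j-z',z'-\tilde z\rangle\le\varepsilon,$$
and both terms are nonnegative. By nonexpansiveness, $|z^\lambda-z'|\le\sqrt\varepsilon$ and $|\tau\lambda-(a^j-z')|\le\sqrt\varepsilon$. Hence
$$\begin{aligned}\tau\langle\lambda,z^\lambda-\tilde z\rangle&=\langle a^j-z',z^\lambda-z'\rangle+\langle a^j-z',z'-\tilde z\rangle+\langle\tau\lambda-(a^j-z'),z^\lambda-\tilde z\rangle\\&\le0+\varepsilon+(1+\sqrt2)\varepsilon.\end{aligned}$$
Since $\tau\ge2$, we get $\max_j\langle\lambda,f(x^j)-f(x)\rangle\ge-2\varepsilon$ for every $\lambda\in\Lambda$. The minimax theorem gives the result. $\square$

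**Proposition 2.** *i) Every $x\in X_E$ satisfies $G_{a^j}(x)\le G^*_{a^j}+\varepsilon$ for some $j$.*

*ii) If $a\in\Pi$, $x\in X$ and $G_a(x)\le G_a^*+\delta$, then $x$ is weakly $\delta$-efficient.*

*Proof.* i) By separation, $z=f(x)$ maximizes $\langle\lambda,\cdot\rangle$ over $Z$ for some $\lambda\in\Lambda$. Take $a$ from (1), take $a^j$ within $\sqrt\varepsilon$ of $a$, and put $z'=\pi(a^j)$. Then
$$G_{a^j}(x)-G^*_{a^j}\le\tfrac12|a-z|^2-\tfrac12|a-z'|^2+\langle a^j-a,z'-z\rangle\le\varepsilon.$$

ii) Suppose $f(x')\ge f(x)+\sigma e$ with $\sigma>0$. Convexity of $\frac12|(\cdot)_+|^2$ gives
$$G_a(x)\ge G_a(x')+\sigma\langle e,(a-f(x'))_+\rangle\ge G_a^*+\sigma p.$$
Therefore $\sigma\le\delta$. $\square$

## 3. Basic operations

To serve both problems, we consider the subproblem
$$\min\ P_a(x)=G_a(x)+(\gamma-g(x))_+\quad\text{s.t. }x\in X,\tag{Pro$(a,\gamma)$}$$
where $a\in\Pi$ and $\gamma\in[-1,5]$. Its optimal value is $P_a^*$, and $0\le P_a\le C$. For $\gamma=-1$ the second term vanishes and $g$ is not needed.

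### 3.1. Solving a chain of subproblems

We use the centre of gravity method (see [15]) and keep all the cuts. Let $\hat f_i$ and $\hat g$ be the minima of the tangent affine functions of $f_i$ and $g$ obtained so far. Define $\hat P_a$ as $P_a$, with $\hat f,\hat g$ in place of $f,g$. This function is convex and at most $P_a$. It equals $P_a$ at the queried points, and it can only increase with each call. Volumes are taken in the affine hull of $X$, which we may assume has dimension $n\ge1$.

**Procedure Chain.** Query a relative interior point of $X$. Then treat the given points $a$ in order, as follows.

**Step 1.** Let $U$ be the least value of $P_a$ at the queried points. If $\min_X\hat P_a\ge U-\varepsilon$, return a point of value $U$ and pass to the next $a$.

**Step 2.** Otherwise query the centroid of $D=\{x\in X:\hat P_a(x)<U\}$ and go to Step 1.

**Proposition 3.** *Fix $\gamma$, and let $a^1,\dots,a^m\in\Pi$ satisfy $|a^{j+1}-a^j|\le\sqrt\varepsilon$. Procedure Chain solves all the problems Pro$(a^j,\gamma)$ within $\varepsilon$ using $O(nm+n\log(2/\varepsilon))$ first-order calls. This requires only that $f_i$ and $g$ be concave on $X$ with values in $[-1,1]$.*

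*Proof.* Let $Q_j$ be the number of calls made in Step 2 for $a^j$. At the end of that subproblem put
$$V_j=\operatorname{vol}\{x\in X:\hat P_{a^j}(x)\le P^*_{a^j}+\varepsilon\},$$
and let $V_0=\operatorname{vol}X$. Shrinking $X$ towards a minimizer of $P_{a^j}$ shows that $V_j\ge(\varepsilon/C)^nV_0$.

Consider the moment of passing from $a=a^j$ to $a'=a^{j+1}$. Let $U'$ be the least value of $P_{a'}$ at the queried points. We claim that, on $X$,
$$\hat P_{a'}(x)\le U'+\varepsilon\quad\Longrightarrow\quad\hat P_a(x)\le P_a^*+8\varepsilon.\tag{2}$$
On the convex set $\{(x,z):x\in X,\ z\le\hat f(x)\}$ define
$$R(x,z)=\tfrac12|a-z|^2+(\gamma-\hat g(x))_+.$$
Let $\bar x$ be the point returned for $a$, let $U$ be its value, and put $\bar z=\min\{f(\bar x),a\}$. Then $R(\bar x,\bar z)=U\le P_a^*+\varepsilon$. The stopping test gives $R\ge U-\varepsilon$ on the whole set.

Let $x$ satisfy the left side of (2), and put $z=\min\{\hat f(x),a'\}$. Since $U'\le P_{a'}(\bar x)$,
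$$\tfrac12|a'-z|^2+(\gamma-\hat g(x))_+\le\tfrac12|a'-\bar z|^2+(\gamma-g(\bar x))_++\varepsilon.$$
Write $|z-\bar z|=r\sqrt\varepsilon$. Replacing $a'$ by $a$ gives $R(x,z)\le U+(1+r)\varepsilon$. At the midpoint of $(x,z)$ and $(\bar x,\bar z)$, strong convexity in $z$ then yields
$$U-\varepsilon\le U+\tfrac12(1+r)\varepsilon-\tfrac18r^2\varepsilon.$$
Thus $r\le6$, and $\hat P_a(x)\le R(x,z)\le P_a^*+8\varepsilon$. This proves (2).

Shrinking by the factor $1/8$ towards a minimizer of $P_a$ shows that the set on the right of (2) has volume at most $8^nV_j$. So the first set $D$ for $a'$ has at most this volume, and so does $V_{j+1}$ if $Q_{j+1}=0$.

After a call, the new set $D$ is a convex subset of the old one and misses its centroid. By Grünbaum's theorem [11], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $\vartheta=1-\exp(-1)$ of its volume. Hence each call multiplies $\operatorname{vol}D$ by at most $\vartheta$.

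Just before any call for $a'$, with current best value $U$, there is a point where $\hat P_{a'}<U-\varepsilon$. Shrinking by the factor $1/2$ towards that point maps $\{\hat P_{a'}\le P^*_{a'}+\varepsilon\}$ into $D$. This bounds $\operatorname{vol}D$ from below, so the subproblem terminates. Applied before the last call, it gives
$$V_{j+1}\le16^n\,\vartheta^{\,Q_{j+1}-1}\,V_j.$$
The same inequality holds for $j=0$ and for $Q_{j+1}=0$. Multiplying over $j$, we obtain $(\varepsilon/C)^n\le16^{nm}\vartheta^{\sum_j(Q_j-1)}$, which proves the bound. $\square$

### 3.2. Solving one subproblem in high dimension

The rate in the next proposition is the known optimal rate for a convex program. We include a proof because we need it for a constrained composite objective. The method combines the accelerated level scheme of [14] with a second evaluation per step, as in [8, 13].

**Proposition 4.** *If $f_i,g\in\mathcal F_s$, then Pro$(a,\gamma)$ can be solved within $\varepsilon$ using $O(\varepsilon^{-2/(3s-2)})$ calls.*

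*Proof.* Write $P=P_a=\psi\circ h$ with $h=(f,g)$. The function $\psi$ is convex and nonincreasing, and it is $C$-Lipschitz on a bounded set containing all the arguments below.

A phase starts with $x\in X$ and numbers $\ell,\Delta$ such that $\ell-\Delta\le P^*\le P(x)\le\ell+\Delta$. It ends when $P(x)\le\ell+\Delta/2$, or when $P^*>\ell$ has been proved. In both cases $\Delta$ can be replaced by $3\Delta/4$ with a new $\ell$. Initially $\Delta\le C$. It therefore suffices to complete a phase with $O(\Delta^{-2/(3s-2)})$ calls.

Put $\rho=(c\Delta)^{1/(3s-2)}\le1$ and $\alpha=\rho^2$. We maintain a compact convex set $Y\subseteq X$ that contains $\{u\in X:P(u)\le\ell\}$, starting from $Y=X$. If $Y$ becomes empty, then $P^*>\ell$.

In one step, let $v$ be the point of $Y$ nearest to the origin, and write $x_u=(1-\alpha)x+\alpha u$. Query $x_v$, and let $\mathcal T$ be the Taylor polynomial of $h$ of degree $s-1$ at that point. Let $\hat u$ minimize $\psi(\mathcal T(x_u))$ over
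$$Y_\rho=\{u\in Y:|u-v|\le\rho\}.$$
Query $x^+=x_{\hat u}$ and form the convex minorant
$$\underline P(x')=\psi\big(h(x^+)+Dh(x^+)(x'-x^+)\big)\le P(x').$$

For $u\in Y_\rho$ we have $\psi(\mathcal T(x^+)+D\mathcal T(x^+)(x_u-x^+))\ge\psi(\mathcal T(x^+))$. Otherwise, by convexity of $\psi$, a small move from $\hat u$ towards $u$ would improve on $\hat u$. At $x^+$, the errors of $\mathcal T$ and $D\mathcal T$ are $O((\alpha\rho)^s)$ and $O((\alpha\rho)^{s-1})$. Moreover $(\alpha\rho)^s=c\alpha\Delta$. For $c$ small enough it follows that
$$\underline P(x_u)\ge P(x^+)-\alpha\Delta/4\qquad(u\in Y_\rho).\tag{3}$$
Let $\beta=(1-\alpha)P(x)+\alpha\ell$. There are two cases.

*Case 1: $P(x^+)\le\beta+\alpha\Delta/4$.* Replace $x$ by $x^+$. Since $P(x)-\ell>\Delta/2$ during the phase, $P(x)$ drops by at least $\alpha\Delta/4$. This happens $O(1/\alpha)$ times.

*Case 2: $P(x^+)>\beta+\alpha\Delta/4$.* Replace $Y$ by $\{u\in Y:\underline P(x_u)\le\beta\}$. By convexity, no $u$ with $P(u)\le\ell$ is lost. By (3), all of $Y_\rho$ is removed. The new nearest point $v'$ therefore satisfies $|v'|^2\ge|v|^2+|v'-v|^2\ge|v|^2+\rho^2$. This happens $O(\rho^{-2})$ times.

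The phase uses $O(\rho^{-2})$ calls, as required. $\square$

## 4. The algorithm

**Algorithm Tour**

**Initialization step.** Construct the tour $a^1,\dots,a^N$ of Section 2.

**Step 1. (Projecting)** Find $\varepsilon$-optimal solutions $x^j$ of Pro$(a^j,-1)$ for all $j$. Use Procedure Chain if $n\le\varepsilon^{-2/(3s-2)}$, and Proposition 4 otherwise.

**Step 2. (Searching the outcome space)** Find convex weights $\mu_j$ that maximize $\varphi(\sum_j\mu_jf(x^j))$.

**Step 3. (Output)** Return $\bar x=\sum_j\mu_jx^j$.

*Proof of Theorem 1(i).* Only Step 1 calls the oracle. Since $\log(2/\varepsilon)=O(\varepsilon^{-1/2})$, Propositions 3 and 4 bound the number of calls by $O(K(n,\varepsilon))$. Concavity gives $f(\bar x)\ge\sum_j\mu_jf(x^j)$. By Proposition 1 and the assumptions on $\varphi$, we get $\Phi(\bar x)\ge\max_X\Phi-2\varepsilon$. It remains to run the algorithm with $\varepsilon/2$. $\square$

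**Remark 1.** The calls do not depend on $\varphi$. So by Theorem 1(ii), maximizing one fixed quadratic function of the criteria is, in the worst case, as expensive as approximating the whole efficient frontier.

## 5. Optimality of the algorithm

We hide about $\varepsilon^{-(p-1)/2}$ independent convex programs in one criterion. Put $d=p-1$. The small parameter $w>0$ will be of order $\sqrt\varepsilon$.

### 5.1. A smooth maximum

Let $\eta_1,\eta_2,\dots$ be independent, with density $\varrho(u)$ proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. For $\theta>0$ and any finite number of arguments, define
$$S_\theta(u)=\mathbb E\max_i(u_i+\theta\eta_i).$$
This function is $C^\infty$, convex and nondecreasing, and $\max u\le S_\theta(u)\le\max u+\theta$. Adding a constant to all the arguments adds that constant to $S_\theta$. If $u_i<\max u-2\theta$, the $i$-th argument can be deleted without changing $S_\theta$ near $u$. With one argument, $S_\theta(u)=u$.

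**Proposition 5.** *For $k\ge1$ we have $\|D^kS_\theta\|\le C_k\theta^{1-k}$, where $C_k$ does not depend on the number of arguments.*

*Proof.* By scaling, take $\theta=1$. The norm of a symmetric form on a Euclidean space is attained on the diagonal, so fix a unit vector $v$. Let $\bar\varrho$ be the product density and $m=k-1$. We put one derivative on the 1-Lipschitz function $\max$ and the other $m$ on $\bar\varrho$. This gives $|\partial_v^kS_1|\le\mathbb E|\partial_v^m\bar\varrho/\bar\varrho|$, where
$$\frac{\partial_v^m\bar\varrho}{\bar\varrho}=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,v^\alpha\prod_i\frac{\varrho^{(\alpha_i)}(\eta_i)}{\varrho(\eta_i)}.$$
Each factor with $\alpha_i\ge1$ has mean zero and finite variance. Hence terms whose multi-indices have different supports are orthogonal. A given support $I$ occurs in at most $2^m$ terms, each of $L^2$ norm at most $C_k'\prod_{i\in I}|v_i|$. The second moment of the sum is therefore at most a constant times
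$$\sum_I\prod_{i\in I}v_i^2=\prod_i(1+v_i^2)\le\exp(1).\qquad\square$$

### 5.2. Separating the subproblems

The natural positions for the hidden programs form a grid of mesh $w$ in $\mathbb R^d$. However, a perturbation of height $w^2$ and width $w$ has bounded derivatives only up to order 2. For $s\ge3$ we use extra variables to move the positions further apart.

**Proposition 6.** *For small $w$ there are a closed convex set $W\subseteq\mathbb R^m$, a polynomial $A$ on $\mathbb R^m$, a linear map $L$ on $\mathbb R^m$, and points $\omega^1,\dots,\omega^M\in W$ of norm at most $1/2$, with the following properties. Here $t$ denotes the first $d$ coordinates of $\omega\in\mathbb R^m$.*

*i) $A(\omega)\ge|t|^2$ on $W$, with equality at each $\omega^j$.*

*ii) On the unit ball, $A-cw^2|L\omega|^2$ is convex, and $A$ and its derivatives are bounded by $C$.*

*iii) $|L\omega^j-L\omega^l|\ge1$ for $j\ne l$. Moreover $\|L\|\le Cw^{-2/s}$ and $M\ge cw^{-d}$.*

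*For $s\le2$ one can take $m=d$ and $W=\mathbb R^m$. For $s\ge3$ one can take either $m=(s+2)d$, or $m\le C/w$ and $W=\mathbb R^m$.*

*Proof.* It suffices to treat $d=1$ with points of norm at most $\kappa=1/(2\sqrt{p-1})$. The general case follows by taking Cartesian products and adding the functions $A$. Let $t_j=jw$ for $0\le j\le\kappa/(3w)$.

*Case 1: $s\le2$.* Take $\omega=t$, $A=t^2$, $L\omega=t/w$ and $\omega^j=t_j$.

*Case 2: $s\ge3$, bounded dimension.* Put $r=w^{2/s}$ and $\mu=w^2/r^2\le1$. A grid of mesh $r$ in the cube $[0,\kappa/(3\sqrt s)]^s$ has at least $cw^{-2}$ points. Walking through it, we find distinct grid points $v^j$ with $|v^{j+1}-v^j|=r$. Write $\omega=(t,v,u)\in\mathbb R\times\mathbb R^s\times\mathbb R$, and define
$$\omega^j=(t_j,\ v^j,\ t_j^2-\mu|v^j|^2),\quad W=\operatorname{conv}\{\omega^j\},\quad A=u+\mu|v|^2,\quad L\omega=v/r.$$
Then $A-w^2|L\omega|^2=u$ is linear, and (ii) and (iii) follow. At the convex combination of the $\omega^j$ with weights $\lambda_j$,
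$$A-t^2=\tfrac12\sum_{j,l}\lambda_j\lambda_l\big((t_j-t_l)^2-\mu|v^j-v^l|^2\big)\ge0,$$
because $|v^j-v^l|\le r|j-l|$. This gives (i).

*Case 3: $s\ge3$, no constraint.* Write $\omega=(t,v)$, where $v$ has one complex coordinate $v_j$ for each $j$. Put $b_j(t)=t-t_j+\mathrm iw$ and
$$A=t^2+\frac1{17}\sum_j\Big|b_j(t)v_j-\frac{\kappa w}6\Big|^2.$$
The sum is the squared norm of a quadratic map whose coefficients have bounded operator norms. So $A$ and its derivatives are bounded on the unit ball.

The sum vanishes on the curve $v_j(t)=\kappa w/(6b_j(t))$. We have
$$|v(t)|^2=\frac{\kappa^2}{36}\sum_j\frac1{1+(t/w-j)^2}\le\frac{\kappa^2}4.$$
Take $\omega^j=(t_j,v(t_j))$, which gives (i). Since $|v_j(t_j)|=\kappa/6$ and $|v_j(t_l)|\le\kappa/(6\sqrt2)$ for $l\ne j$, the map $L\omega=24v/\kappa$ satisfies (iii).

It remains to prove convexity. Fix a point of the unit ball and a direction $(\tau,h)$, and put $V^2=\sum_j|b_jh_j|^2$. The second derivative of the sum in this direction is
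$$2\sum_j|b_jh_j+\tau v_j|^2+4\tau\operatorname{Re}\sum_j\overline{b_j\,(v_j-v_j(t))}\,h_j.$$
Since $|v|\le1$ and $|v-v(t)|\le2$, it is at least
$$V^2-2\tau^2-8|\tau|V\ge\tfrac12V^2-34\tau^2.$$
The second derivative of $A$ is therefore at least $V^2/34\ge w^2|h|^2/34$. This proves (ii). $\square$

### 5.3. Joining the subproblems

Let $T\ge100$ be an integer with $m+T+1\le n$, and put $\theta=1/T$. Write $x=(\omega,\xi,x_0,\dots)$ with $\xi\in\mathbb R^T$ and $x_0\in\mathbb R$. The variable $x_0$ is used only in Section 6. Let
$$X=\{x\in B:\omega\in W\}.$$
We say that $x$ lies in *block* $j$ if $|L\omega-L\omega^j|<1/2$. The blocks are disjoint.

The hidden data are signs $\sigma_{ji}=\pm1$, numbers $E_{ji}\ge0$, and an index $J\in\{1,\dots,M\}$. The *pieces* of block $j$ are the affine functions
$$U_{ji}(\xi)=6\sqrt T\,\sigma_{ji}\xi_i-E_{ji},\qquad i=1,\dots,T.$$
Its *floor* is $\phi_j=-1$ for $j\ne J$, and $\phi_J=-3$. Define
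$$N_j(\xi)=S_\theta(U_{j1},\dots,U_{jT},\phi_j),\qquad N_0(\xi)=S_\theta(6\sqrt T\xi,-6\sqrt T\xi)-6.$$
Then $N_0\ge-6$ and $N_j\le N_0+6+\theta$.

Let $\chi$ be a smooth radial function with a fixed profile, such that $0\le\chi\le1$, $\chi(0)=1$, and $\chi=0$ outside the ball of radius $1/4$. Put $b(\omega)=8-8\sum_j\chi(L\omega-L\omega^j)$ and
$$H(x)=\begin{cases}S_{1/10}\big(N_j(\xi),\,N_0(\xi)+b(\omega)\big)&\text{if }x\text{ lies in block }j,\\ N_0(\xi)+8&\text{if }x\text{ lies in no block.}\end{cases}$$

**Proposition 7.** *For every choice of the hidden data:*

*i) $H$ is $C^\infty$, and $H+C|L\omega|^2$ is convex.*

*ii) If $T\le w^{-4/(3s-2)}$, then $|H|\le Cw^{-2}$ on $B$, and $\|D^kH\|\le Cw^{-2k/s}$ for $1\le k\le s$.*

*iii) $H\le-2.8$ when $\omega=\omega^J$ and $\xi_i=-\sigma_{Ji}/(2\sqrt T)$. Every point with $H<-1$ lies in block $J$ and satisfies $\max_iU_{Ji}<-1$.*

*Proof.* i) Where $1/4\le|L\omega-L\omega^j|<1/2$, the second argument of $S_{1/10}$ is $N_0+8$, which exceeds $N_j$ by more than $1$. The two formulas agree there, so $H$ is smooth. Choose $C$ so that $b+C|L\omega|^2$ is convex. Adding $C|L\omega|^2$ to both arguments of $S_{1/10}$ shows that $H+C|L\omega|^2$ is locally convex, and hence convex.

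ii) On $B$ we have $|H|\le C\sqrt T\le Cw^{-2}$. For $j\ge0$ and $1\le k\le s$, Proposition 5 gives
$$\|D^kN_j\|\le CT^{k/2}\,T^{k-1}\le Cw^{-2(3k-2)/(3s-2)}\le Cw^{-2k/s}.$$
Also $\|D^kb\|\le C\|L\|^k\le Cw^{-2k/s}$. By the chain rule, bounds of this form are preserved under composition with $S_{1/10}$.

iii) At the given point $b=0$, and both $N_J$ and $N_0$ are at most $-3+\theta$. For the last assertion, note that $H\ge2$ outside the blocks, and $H\ge\max\{U_{j1},\dots,U_{jT},\phi_j\}$ in block $j$. $\square$

### 5.4. Counting the calls

We choose the hidden data independently at random. The signs and $J$ are uniform, and each $E_{ji}$ is exponential with mean 1.

**Proposition 8.** *Suppose that a randomized algorithm makes at most $Q$ queries, each of which reveals the germ of $H$. Then it outputs a point with $H<-1$ with probability at most*
$$\exp(-10)+\frac{300(Q+1)}{MT}.$$

*Proof.* We may fix the random bits of the algorithm, and we count its output as one more query. Say that a query *opens* block $j$ if it lies in that block and $\max_iU_{ji}\le-1/2$ there.

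Run the algorithm on the function in which all the floors equal $-1$. This run does not depend on $J$. If it does not open block $J$, then $\phi_J$ affects none of the germs. The true run is then the same, and it fails by Proposition 7(iii). It suffices to show that the expected number of opened blocks is at most $M\exp(-10)+300(Q+1)/T$.

*Few pieces are disclosed.* At a query in block $j$, we disclose the pair $(\sigma_{ji},E_{ji})$ for every piece whose value is within $2\theta$ of the largest piece of that block. This information determines the germ of $H$.

Condition on the past disclosures and on all the signs. The past imposes only a separate lower bound on each undisclosed $E_{ji}$. By the memoryless property, the values of the undisclosed pieces at the next query are independent, and each is a constant minus a standard exponential variable.

Condition further on the index and the value $u$ of the largest of them. Each of the others is again a constant, at most $u$, minus a standard exponential variable. So it lies in $[u-2\theta,u]$ with probability at most $2\theta$. A query therefore discloses at most $1+2\theta T=3$ new pieces in expectation. Consequently, the expected number of blocks with more than $T/100$ disclosed pieces is at most $300(Q+1)/T$.

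*Opening a block requires many pieces.* Fix $j$ and a set $I$ of $\lfloor T/100\rfloor$ indices. Consider the auxiliary run in which block $j$ has only the pieces in $I$. Let $\xi^I$ be the $\xi$-part of its first query that opens block $j$, if there is one. This point is independent of the pieces outside $I$.

Suppose that the original run opens block $j$, and that all the pieces it discloses in that block belong to $I$. Then the two runs coincide, and the largest piece at each query in block $j$ belongs to $I$. Hence $\xi^I$ exists and $U_{ji}(\xi^I)\le-1/2$ for all $i\notin I$.

Each of these inequalities fails if $\sigma_{ji}\xi^I_i\ge0$ and $E_{ji}<1/2$. Given $\xi^I$, these events are independent, and each has probability greater than $0.19$. Summing over $I$, the probability that block $j$ is opened with at most $T/100$ disclosed pieces is at most
$$\binom{T}{\lfloor T/100\rfloor}\,0.81^{0.99T}\le\exp(0.06T-0.2T)\le\exp(-10).$$
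Adding the two estimates completes the proof. $\square$

*Proof of Theorem 1(ii).* Take
$$T=\min\{n-m-1,\ \lfloor w^{-4/(3s-2)}\rfloor\},\qquad F=A+\nu H,\qquad \nu=c_0w^2.$$
For a small constant $c_0$, Propositions 6 and 7 show that $F$ is convex on $B$. They also show that $F$ and its derivatives up to order $s$ are bounded there by $C$. For a small constant $c_1\le1/(9p)$, the criteria
$$f_k=t_k\quad(k\le d),\qquad f_p=-c_1\Big(F+4\sum_{k\le d}t_k\Big)$$
belong to $\mathcal F_s$. The function
$$\varphi(z)=\tfrac12\Big(z_p+c_1\sum_{k\le d}(z_k+2)^2\Big)$$
is increasing and 1-Lipschitz on $[-1,1]^p$. Up to an additive constant, $\Phi=-\frac{c_1}2(F-|t|^2)$.

Choose $w$ so that $c_1\nu=10\varepsilon$. On $X$ we have $F-|t|^2\ge\nu H$. At the point of Proposition 7(iii), with the remaining coordinates zero, we have $F-|t|^2\le-2.8\nu$, and that point belongs to $X$. So every $\varepsilon$-optimal solution has $H\le-2.6$.

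The germs of the criteria are determined by the germ of $H$. By Proposition 8, success with probability $1/2$ requires $Q+1\ge MT/1000$. For $n\ge2m+202$ and small $\varepsilon$ we have $T\ge100$ and $MT\ge cK(n,\varepsilon)$. The assertions about $n$ and $X$ follow from the choices of $m$ and $W$ in Proposition 6. $\square$

*Proof of Corollary 1.* For the upper bound, take $f_1=g_0$, let $f_2$ be the geometric mean of the factors, and put $\varphi(z)=(z_1+(z_2)_+^k)/(k+1)$. Run Algorithm Tour with tolerance $\varepsilon/(2k+2)$, always using Procedure Chain. Propositions 1 and 3 need no bounds on derivatives.

For the lower bound, use the preceding construction with $p=2$, Case 1 of Proposition 6, and $T=n-2$. Add to $X$ the constraints $|\xi_i|\le1/(2\sqrt T)$. Then $|H|\le6$ on $X$, and $X$ still contains the point of Proposition 7(iii). Take $g_0=f_2$ and $g_1=g_2=\sqrt{c_1}(t+2)$, and let the other factors equal 1. Proposition 8 gives $Q+1\ge MT/1000\ge cn/\sqrt\varepsilon$. $\square$

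## 6. Application to optimization over the efficient set

*Proof of Theorem 2. Upper bound.* Let $\gamma^*=\sup_{X_E}g$. First carry out Step 1 of Algorithm Tour, and put $\tilde G_j=G_{a^j}(x^j)$.

The *test* $(j,\gamma)$ solves Pro$(a^j,\gamma)$ within $\varepsilon$. It *accepts* if the value found is at most $\tilde G_j+2\varepsilon$. In that case the point $x$ found satisfies
$$G_{a^j}(x)\le G^*_{a^j}+3\varepsilon,\qquad g(x)\ge\gamma-3\varepsilon,$$
so it is weakly $3\varepsilon$-efficient by Proposition 2(ii). If the test rejects, then every $x$ with $G_{a^j}(x)\le G^*_{a^j}+\varepsilon$ has $g(x)<\gamma$.

Bisection on $\gamma$ would cost an extra logarithmic factor, so we proceed in four passes. We maintain a level $\gamma$, a point that has been accepted at that level, and a bound $\Gamma\ge\gamma^*$. Initially $\gamma=-1$ with the point $x^1$, and $\Gamma=1$. For $\delta=\varepsilon^{1/4},\varepsilon^{1/2},\varepsilon^{3/4},\varepsilon$ in turn, do the following.

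**Step 1.** For $j=1,\dots,N$: while $\gamma<\Gamma$ and the test $(j,\gamma+\delta)$ accepts, increase $\gamma$ by $\delta$ and store the point found.

**Step 2.** Set $\Gamma=\gamma+\delta$.

After Step 1, either $\gamma\ge\Gamma$, or every $j$ has been rejected at a level at most $\gamma+\delta$. In the second case Proposition 2(i) gives $\gamma^*\le\gamma+\delta$. So the new bound $\Gamma$ is valid in both cases, and after the last pass the stored point is a $4\varepsilon$-solution. Accepted levels are at most $1+3\varepsilon$, so all the tested levels lie in $[-1,5]$.

Each pass increases $\gamma$ at most $2\varepsilon^{-1/4}+1$ times. There are thus $O(\varepsilon^{-(p-1)/2})$ tests. They form $O(\varepsilon^{-1/4})$ chains, each of which has a fixed level and consists of consecutive points of the tour. By Proposition 3 they can be carried out with
$$O\big(n\varepsilon^{-(p-1)/2}+n\varepsilon^{-1/4}\log(2/\varepsilon)\big)=O\big(n\varepsilon^{-(p-1)/2}\big)$$
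calls. Proposition 4 gives the other term of the minimum in $K$. Finally, replace $\varepsilon$ by $\varepsilon/4$.

*Lower bound.* Keep $X$, $T$, $A$, $H$ and $\nu=c_0w^2$ as in the proof of Theorem 1(ii). Define
$$\tilde H=S_{1/10}(H+4x_0,\,-4x_0),\qquad\tilde F=A+\nu\tilde H.$$
The arguments for Proposition 7(i) and (ii) apply to this further composition. So $\tilde F$ is convex on $B$, and it is bounded there together with its derivatives up to order $s$.

Let $q^1,\dots,q^p\in\mathbb R^d$ be the vertices of a fixed simplex that contains the ball of radius 3. Put
$$f_k=c_2\big(\langle q^k,t\rangle-\tilde F\big)\quad(k=1,\dots,p),\qquad g=x_0,$$
where $c_2$ is small enough that $f_k\in\mathcal F_s$. Choose $w$ so that $c_2\nu=10\varepsilon$.

Let $x^*$ minimize $\tilde F-|t|^2$ over $X$. Then it also minimizes
$$\tilde F-2\langle t^*,t\rangle=(\tilde F-|t|^2)+|t-t^*|^2-|t^*|^2.$$
Since $2t^*$ is interior to the simplex, $x^*$ maximizes a combination of the criteria with positive weights. Hence $x^*\in X_E$.

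At the point of Proposition 7(iii), with $x_0=1/4$, we have $A=|t|^2$ and $\tilde H\le-0.9$. It follows that $-4x_0^*\le\tilde H(x^*)\le-0.9$. For $\varepsilon\le1/40$, every $\varepsilon$-solution $x$ therefore has $4x_0\ge0.8$, and so $\tilde H(x)\ge H(x)+0.8$.

Suppose that $H(x)\ge-1$. Lowering $x_0$ to $1/8$ keeps the point in $X$ and gives $\tilde H\le H(x)+0.6$. Every criterion then increases by at least $0.2c_2\nu=2\varepsilon$, which contradicts weak $\varepsilon$-efficiency. Thus every $\varepsilon$-solution has $H<-1$, and Proposition 8 gives the lower bound as before. $\square$

## 7. Conclusion

For a fixed number of criteria and a fixed order of smoothness, we have found the worst-case oracle complexity of Problems (GP) and $(P_{X_E})$ up to constant factors, for small tolerances and in every dimension above a constant. In this model, decomposition in the outcome space is an optimal strategy. Projection subproblems can share cuts so that each costs $O(n)$ calls on average, and no method improves on the resulting order of $K(n,\varepsilon)$.

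The analysis does not bound arithmetic work: the procedures compute centroids and globally optimize known models. Two cases with $s\ge3$ remain open. One is the complexity when only gradients are available. The other is the complexity on the ball when $n$ is much smaller than $\varepsilon^{-1/2}$.
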